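# Nonlinear Tikhonov regularization in Hilbert scales with random noise: optimal mean square rates without smallness of the domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hohage and Pricop proved the root mean square rate $\delta^{q/(p+q)}$ for nonlinear Tikhonov regularization with a Hilbert scale penalty of index $s$. Here $p$ is the degree of ill-posedness, $q$ the smoothness of the solution, and $\delta^2$ a bound on the second moment of the noise. They require a small domain and a strengthened Lipschitz condition on the derivative. For $p>0$ we remove both requirements by a data-driven correction of the regularization parameter. We assume identifiability, weak closedness, and a local stability estimate with a superlinear remainder. On a convex domain this estimate follows from a lower bound of order $p$ on the derivative and ordinary local Lipschitz continuity, and the rate then holds for $s>0$ and $\max(s,p)\le q\le 2s+p$. In this class a-priori parameter choices can only guarantee the exponent $q/(p+q+s)$, and for $q<p$ no method can guarantee any rate. We also determine the price of not knowing $q$.

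## 1. Introduction

Let $F:D(F)\subset\mathcal X\to\mathcal Y$ be a nonlinear operator between real Hilbert spaces. The solution $a_\dagger$ of the ill-posed equation $F(a_\dagger)=u_\dagger$ is to be recovered from a $\mathcal Y$-valued random variable $\widehat u$ with

$$\mathbf E\|\widehat u-u_\dagger\|^2\le\delta^2. \tag{1}$$

In coefficient identification $\widehat u$ typically comes from a regression step, so it may be biased and may have heavy tails. Given a Hilbert scale $(\mathcal X_r)$ with $\mathcal X_0=\mathcal X$, an index $s\ge0$ and an initial guess $a_0$, the Tikhonov estimators are

$$a_\alpha\in\operatorname{argmin}_{a\in\mathcal D}\left(\|F(a)-\widehat u\|^2+\alpha\|a-a_0\|_s^2\right),\qquad \mathcal D:=D(F)\cap(a_0+\mathcal X_s). \tag{2}$$

Hohage and Pricop [7, Theorem 2.1] showed that $\widehat a=a_\alpha$ with $\alpha\sim\delta^{2(p+s)/(p+q)}$ satisfies

$$\sqrt{\mathbf E\|\widehat a-a_\dagger\|^2}=\mathcal O\big(\delta^{\frac q{p+q}}\big) \tag{3}$$

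if $a_\dagger-a_0\in\mathcal X_q$ and $p\le s\le q\le2s+p$. Besides identifiability, weak closedness and convexity of $D(F)$, they assume

$$\lambda\|h\|_{-p}\le\|F'(a_\dagger)h\|\le\Lambda\|h\|_{-p}, \tag{4}$$

$$\|F'(a)-F'(a_\dagger)\|_{\mathcal Y\leftarrow\mathcal X_{-p}}\le C_L\|a-a_\dagger\|\le\frac{\lambda^2}{2\Lambda}\qquad\text{for all }a\in\mathcal D. \tag{5}$$

Condition (5) confines all of $\mathcal D$ to a small ball around the unknown solution. It also uses a stronger operator norm than is needed for deterministic data, as noted in [7]. Its purpose is to control the rare large errors permitted by (1), which can move $a_\alpha$ far from $a_\dagger$.

For $p>0$ this paper improves that theorem as follows.

- The rate (3) holds without smallness of $\mathcal D$, without the upper bound in (4), and with ordinary local Lipschitz continuity of $F'$, for $s>0$ and $\max(s,p)\le q\le2s+p$. The estimator is still of the form (2), but $\alpha$ is increased if a test on the data fails. The test needs no additional information (Theorem 2.1).
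- A data-driven parameter is necessary. Under these assumptions the best exponent guaranteed by a-priori choices is $q/(p+q+s)$. If the $m$-th moment of the noise is bounded by $\delta^m$, a-priori choices can guarantee (3) exactly when $m(q-s)\ge2q$ (Theorem 3.1).
- The condition $q\ge p$ is sharp. Below it, no method has a guaranteed rate (Theorem 3.2).

Regularization in Hilbert scales goes back to Natterer [10] and, for nonlinear problems with deterministic noise, to Neubauer [11]. For the model (1), the rate $\sqrt\delta$ under a source condition with a small source element was obtained in [2]. Later work replaces (4) and (5) by conditional stability estimates such as their consequence

$$\|a-a_\dagger\|_{-p}\le C\|F(a)-u_\dagger\|. \tag{6}$$

Egger and Hofmann [4] treat deterministic noise under stability on bounded subsets of $\mathcal X_s$. Werner and Hofmann [15] allow more general sets and moduli of stability and include Gaussian white noise, for which see also [12]. The case $q<s$, which we do not consider, is treated in [6] under a two-sided version of (6). Gerth, Hofinger and Ramlau [5] transfer deterministic rates to random noise, but their rates are in the Ky Fan metric. To our knowledge, (3) has not been obtained from (1) and a merely local stability assumption. Our assumption also covers cases where (6) fails in every $\mathcal X_s$-ball around $a_\dagger$.

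Our parameter choice is a variant of Lepskiĭ's method [9], which was applied to nonlinear inverse problems in [1, 13, 15]. The idea of using such comparisons to adapt to the size of the perturbation comes from robust statistics, see [8]. Here the thresholds are computed from residuals.

Section 2 contains the convergence theorem and a version for unknown smoothness. Section 3 gives lower bounds. Sections 4 and 5 apply the theorem to a reaction coefficient and to a Hammerstein equation.

## 2. General convergence result

Let the scale be generated by a self-adjoint operator $L$, normalized so that $L\ge I$. The norms $\|h\|_r=\|L^rh\|$ then increase with $r$, and for $p>0$

$$\|h\|_r\le\|h\|_{-p}^{\frac{s-r}{s+p}}\,\|h\|_s^{\frac{r+p}{s+p}},\qquad -p\le r\le s. \tag{7}$$

We write $w:=a_\dagger-a_0$, and $h:=a-a_\dagger$ for $a\in\mathcal D$.

**Assumptions.**

1. *(identifiability and closedness)* $a_\dagger$ is the only solution of $F(a)=u_\dagger$ in $\mathcal D$, and $F|_{\mathcal D}$ is weakly sequentially closed with respect to $\mathcal X_s$ and $\mathcal Y$.

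2. *(local stability with remainder)* There are $p,\rho,C_0>0$, $\kappa\in(1,2]$ and $\zeta\in[-p,s]$ such that
$$\|h\|_{-p}\le C_0\left(\|F(a)-u_\dagger\|+\|h\|_\zeta^\kappa\right)\qquad\text{for } a\in\mathcal D,\ \|h\|_s\le\rho. \tag{8}$$

3. *(smoothness)* The critical index
$$q_c:=\frac{p+\kappa\zeta}{\kappa-1} \tag{9}$$
satisfies $q_c<2s+p$, and $w\in\mathcal X_q$ with $\max(s,q_c)\le q\le2s+p$.

Assumption 1 ensures that minimizers in (2) exist. Our estimates hold for every selection of minimizers, with outer expectations if the selection is not measurable.

To interpret Assumption 2, let $D(F)$ be convex and let the lower bound in (4) hold. If $\|F'(a)-F'(a_\dagger)\|_{\mathcal Y\leftarrow\mathcal X}\le C\|h\|^{\kappa-1}$ near $a_\dagger$, Taylor's formula gives (8) with $\zeta=0$. Thus $q_c=p/(\kappa-1)$, and $q_c=p$ for a Lipschitz derivative.

If the first inequality in (5) holds, the Taylor remainder is at most $\frac{C_L}2\|h\|\|h\|_{-p}$, so (6) holds in a small ball. We may then take $\zeta=q_c=-p$. In particular, the hypotheses of [7, Theorem 2.1] with $p>0$ imply ours.

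We now define the estimator. Denote the residuals by $d_\beta:=\|F(a_\beta)-\widehat u\|$. Given $\alpha\in(0,1]$ and a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$, let $\mathcal A:=\{2^j\alpha:j\in\mathbf N_0,\ 2^j\alpha<2\}$ and

$$\widehat\alpha:=\min\left\{\beta\in\mathcal A:\ \|a_\beta-a_{\beta'}\|\le\psi(d_{\beta'})\text{ for all }\beta'\in\mathcal A,\ \beta'>\beta\right\},\qquad\widehat a:=a_{\widehat\alpha}. \tag{10}$$

The largest element of $\mathcal A$ always qualifies.

**Theorem 2.1.** *Let Assumptions 1–3 hold, and define $\widehat a$ by (10) with $\psi(x)=\alpha^{-p/(2(p+s))}x$. There are $C,\alpha_0>0$ such that for all $\alpha\le\alpha_0$ and all data $\widehat u\in\mathcal Y$*

$$\|\widehat a-a_\dagger\|\le C\alpha^{\frac q{2(p+s)}}+3\alpha^{-\frac p{2(p+s)}}\|\widehat u-u_\dagger\|. \tag{11}$$

*In particular, for $\alpha\sim\delta^{2(p+s)/(p+q)}$ the rate (3) holds as $\delta\to0$, uniformly over all $\widehat u$ satisfying (1).*

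Thus the error splitting of the linear theory holds for data errors of any size, although (8) is local. Constants may depend on $F$, $a_\dagger$, $a_0$ and the indices, but not on the data or on regularization parameters. They are not explicit, because Assumption 1 is qualitative.

The proof uses four lemmas, in which Assumptions 1–3 are in force. Put

$$\theta:=\frac q{p+q},\qquad b:=\frac{q-s}{p+q}\in\left[0,\tfrac12\right],\qquad\eta:=\|\widehat u-u_\dagger\|.$$

From $|\langle v,h\rangle_s|\le\|v\|_r\|h\|_{2s-r}$ and (7) we have

$$|\langle v,h\rangle_s|\le\|v\|_r\|h\|_{-p}^{\nu}\|h\|_s^{1-\nu},\qquad\nu=\frac{r-s}{s+p},\quad s\le r\le2s+p. \tag{12}$$

**Lemma 2.2.** *There are $\rho_1,C>0$ such that every $a\in\mathcal D$ with $\|h\|_s\le\rho_1$ satisfies at least one of the following:*

*(I) $\|h\|_{-p}\le2C_0\|F(a)-u_\dagger\|$;*

*(II) $b>0$, $\|h\|_{-p}\le C\|h\|_s^{1/b}$, and $|\langle w,h\rangle_s|\le\frac14\|h\|_s^2$.*

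*Proof.* Let $\rho_1\le\min(\rho,1)$ and suppose that (I) fails. Then $h\neq0$, and (8) and (7) give

$$\|h\|_{-p}\le2C_0\|h\|_{-p}^{\chi}\|h\|_s^{\kappa-\chi},\qquad\chi:=\frac{\kappa(s-\zeta)}{s+p}.$$

By (9),

$$1-\chi=\frac{(\kappa-1)(q_c-s)}{s+p},\qquad\kappa-\chi=\frac{(\kappa-1)(p+q_c)}{s+p}.$$

If $q_c\le s$, then $\chi\ge1$ and hence $1\le2C_0\|h\|_s^{\kappa-1}$, which is impossible for small $\rho_1$. So $s<q_c\le q$, $b>0$, and

$$\|h\|_{-p}\le C\|h\|_s^\gamma,\qquad\gamma:=\frac{p+q_c}{q_c-s}.$$

As $\gamma\ge1/b$, the first inequality in (II) follows. Moreover, $\gamma>2$ since $q_c<2s+p$.

Split $w=w_1+w_2$ with $w_1\in\mathcal X_{2s+p}$. Apply (12) to $w_1$ with $r=2s+p$ and to $w_2$ with $r=q_c$. In the latter case $\gamma\nu+1-\nu=2$, so

$$|\langle w,h\rangle_s|\le C\left(\|w_1\|_{2s+p}\,\rho_1^{\gamma-2}+\|w_2\|_{q_c}\right)\|h\|_s^2,$$

with $C$ independent of the splitting and of $\rho_1$. By density we can make $\|w_2\|_{q_c}$ arbitrarily small. Decreasing $\rho_1$ afterwards gives (II). □

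For $x>0$ and $\sigma\ge0$ consider the sets

$$S(x,\sigma):=\left\{a\in\mathcal D:\ \|F(a)-u_\dagger\|\le2x,\ \ \|h\|_s^2\le\sigma^2+2|\langle w,h\rangle_s|\right\},$$

which increase in both arguments.

**Lemma 2.3.** *(i) On $S(x,\sigma)$ we have $\|h\|_s\le\sigma+2\|w\|_s$. Moreover, $\sup_{S(x,\sigma)}\|h\|_s\to0$ as $(x,\sigma)\to0$.*

*(ii) There are $\varepsilon\in(0,1]$ and $C>0$ such that for all $x>0$ and $a\in S(x,\varepsilon x^b)$*

$$\|h\|_{-p}\le Cx,\qquad\|h\|_s\le Cx^b,\qquad|\langle w,h\rangle_s|\le Cx^{2b},\qquad\|h\|\le Cx^\theta.$$

*Proof.* (i) The bound follows from $\|h\|_s^2\le\sigma^2+2\|w\|_s\|h\|_s$. Let $a_n\in S(x_n,\sigma_n)$ with $x_n,\sigma_n\to0$. Then $h_n=a_n-a_\dagger$ is bounded in $\mathcal X_s$ and $F(a_n)\to u_\dagger$. By Assumption 1 every weakly convergent subsequence of $(h_n)$ has limit zero. Hence $\langle w,h_n\rangle_s\to0$, and therefore $\|h_n\|_s\to0$.

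(ii) Choose $\varepsilon$ such that $\|h\|_s\le\rho_1$ on $S(\varepsilon,\varepsilon)$. For $x>\varepsilon$, part (i) gives $\|h\|_s\le Cx^b$. This implies all four bounds, since each exponent is at least $b$.

For $x\le\varepsilon$, Lemma 2.2 applies. In case (II) we get $\|h\|_s^2\le2x^{2b}$, and the first three bounds follow. In case (I) we have $\|h\|_{-p}\le4C_0x$. Put $z:=x^{-b}\|h\|_s$ and use (12) with $r=q$. As $\nu+b(1-\nu)=2b$, we obtain

$$|\langle w,h\rangle_s|\le Cx^{2b}z^{1-\nu},\qquad z^2\le1+2Cz^{1-\nu}.$$

So $z$ is bounded, which again gives the first three bounds. The fourth follows from (7), because $(s+bp)/(s+p)=\theta$. □

Let $h_\beta:=a_\beta-a_\dagger$. Comparing the Tikhonov functional at $a_\beta$ and at $a_\dagger$, as in [7, 11], yields

$$d_\beta^2+\beta\|h_\beta\|_s^2\le\eta^2+2\beta|\langle w,h_\beta\rangle_s|. \tag{13}$$

The next lemma adapts the analysis of the sequential discrepancy principle in [4] to our assumptions.

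**Lemma 2.4.** *There is $C_*\ge1$ such that the following holds for all $\widehat u\in\mathcal Y$ and $\beta,x>0$.*

*(a) If $d_\beta>2\eta$, then $\|h_\beta\|\le C_*d_\beta^\theta$ and $d_\beta^{2-2b}\le C_*\beta$.*

*(b) Let $x\ge\max(2\eta,d_\beta)$. If $d_{2\beta}>x$ or $\beta\ge1$, then $\|h_\beta\|\le C_*\max(x^\theta,x)$.*

*Proof.* Set $g(x):=\sup_{S(x,0)}|\langle w,h\rangle_s|$. This function is nondecreasing. By Lemma 2.3 it is bounded, satisfies $g(x)\le Cx^{2b}$, and tends to zero as $x\to0$.

(a) Inequality (13) shows that $a_\beta\in S(d_\beta,0)$ and $\frac34d_\beta^2\le2\beta g(d_\beta)$, so

$$d_\beta^2\le3\beta g(d_\beta). \tag{14}$$

Both claims now follow from Lemma 2.3(ii).

(b) By (13), $a_\beta\in S(x,\sigma)$ with $\sigma:=\eta/\sqrt\beta$. If $\beta\ge1$, then $\sigma\le x$, and for $x\ge1$ the claim follows from Lemma 2.3(i). If $d:=d_{2\beta}>x$, then (14) at $2\beta$ gives

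$$\sigma^2\le\frac{x^2}{4\beta}\le\frac{2x^2g(d)}{d^2}\le\min\left\{Cx^{2b},\ 2g(\sqrt x)+Cx\right\}.$$

The last bound is obtained by distinguishing $d\le\sqrt x$ and $d>\sqrt x$.

In all remaining cases, therefore, $\sigma\le Cx^b$, and $\sigma$ is bounded by a fixed function of $x$ that tends to zero as $x\to0$. If $b>0$, apply Lemma 2.3(ii) with a constant multiple of $x$. If $b=0$, there is $x_0>0$ such that $\sigma\le\varepsilon$ for $x\le x_0$, and Lemma 2.3(ii) applies again. For $b=0$ and $x>x_0$, Lemma 2.3(i) gives $\|h_\beta\|\le C\le C'x^\theta$. □

**Lemma 2.5.** *Suppose that $x_*>0$ satisfies $x_*^{2-2b}\ge C_*\alpha$, and that $\psi(x)\ge2C_*\max(x^\theta,x)$ for all $x\ge x_*$. Then for all $\widehat u\in\mathcal Y$ the estimator (10) satisfies*

$$\|\widehat a-a_\dagger\|\le\tfrac32\,\psi\big(\max(2\eta,x_*)\big).$$

*Proof.* Let $x:=\max(2\eta,x_*)$. We have $d_\alpha\le x$, since otherwise Lemma 2.4(a) would give $x_*^{2-2b}<C_*\alpha$. Let $\beta$ be the largest element of $\mathcal A$ with $d_\beta\le x$. Then $\beta\ge1$ or $d_{2\beta}>x$, so $\|h_\beta\|\le\psi(x)/2$ by Lemma 2.4(b).

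Every $\beta'>\beta$ in $\mathcal A$ has $d_{\beta'}>x$, so $\|h_{\beta'}\|\le\psi(d_{\beta'})/2$ by Lemma 2.4(a). Hence $\|a_\beta-a_{\beta'}\|\le\psi(d_{\beta'})$, which shows that $\widehat\alpha\le\beta$. By (10), $\|\widehat a-a_\beta\|\le\psi(d_\beta)\le\psi(x)$, and the triangle inequality completes the proof. □

*Proof of Theorem 2.1.* Write $\alpha=t^{2(p+s)}$, so that $\psi(x)=t^{-p}x$, and let $x_*:=Mt^{p+q}$. Then $x_*^{2-2b}=M^{2-2b}\alpha$, and $\psi(x)\ge M^{1-\theta}x^\theta$ for $x\ge x_*$. So Lemma 2.5 applies if $M$ is a sufficiently large constant and $t^{-p}\ge2C_*$. It gives

$$\|\widehat a-a_\dagger\|\le\max\left(3t^{-p}\eta,\ \tfrac32Mt^q\right).$$

This proves (11), and taking second moments gives (3). □

**Remark 2.6.** Let $-p<r\le s$. Use the norm $\|\cdot\|_r$ and $\psi(x)=t^{-p-r}x$ in (10). The same proof, with $\theta$ replaced by $(q-r)/(p+q)$, gives the rate $\delta^{(q-r)/(p+q)}$ in $\mathcal X_r$.

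As in [7], the choice of $\alpha$ in Theorem 2.1 uses $q$. What can be achieved without $q$ depends on the tails of the noise. Let $\Phi$ be continuous on $[0,\infty)$, with $\Phi(z)/z$ positive and nondecreasing for $z>0$, and replace (1) by

$$\mathbf E\big[\Phi(\eta/\delta)^2\big]\le1. \tag{15}$$

Fix $\mu\in(0,1)$, the best exponent one aims for. Let $x_q=x_q(\delta)$ be the unique positive solution of

$$\delta^\mu\Phi(x_q/\delta)=x_q^{\theta}. \tag{16}$$

**Theorem 2.7.** *Let Assumptions 1–3 and (15) hold. The estimator (10) with $\alpha=\delta^2$ and $\psi(x)=\delta^\mu\Phi(x/(2\delta))$, which does not depend on $q$, satisfies*

$$\sqrt{\mathbf E\|\widehat a-a_\dagger\|^2}=\mathcal O\left(\delta^\mu+x_q^\theta\right),\qquad\delta\to0.$$

*Proof.* The function $\psi(x)/x^\theta$ increases strictly from $0$ to $\infty$. Let $x'$ be the point where it equals $2C_*$. Choose $N\ge1$ with $N\ge2C_*(2N)^\theta$ and $(2N)^{2-2b}\ge C_*$. Since $\psi(2Nx_q)\ge Nx_q^\theta$, we have $x'\le2Nx_q$.

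For small $\delta$ and $x\ge1$ we also have $\psi(x)\ge\frac12\Phi(1)\delta^{\mu-1}x\ge2C_*x$. Hence Lemma 2.5 applies with $x_*=\max(x',2N\delta)$ and yields

$$\tfrac23\|\widehat a-a_\dagger\|\le\delta^\mu\Phi(\eta/\delta)+\delta^\mu\Phi(N)+2C_*(2Nx_q)^\theta.$$

Now use (15). □

For $\Phi(z)=z^{m/2}$ with $m\ge2$ we get $x_q=\delta^{(m-2\mu)/(m-2\theta)}$. For $\Phi(z)^2=e^{z^2}-1$ and $\mu>\theta$ we get $x_q\sim\delta\sqrt{\log(1/\delta)}$.

## 3. Optimality

The exponent in (3) cannot be improved even for linear operators [7, Section 3]. We now examine the data-driven parameter, the threshold $q_c$, and the loss in Theorem 2.7.

In the examples $\mathcal X=\ell^2$, $Le_j=2^je_j$ for $j\ge1$, and $a_0=0$. For $c\ge0$ and $\varepsilon_j\in(0,1]$ define $F:\mathcal X\to\ell^2(\mathbf R^3)$ by

$$F(a)_j:=2^{-j(p+c)}H_j(2^{jc}a_j),\qquad H_j(v):=(\cos v-1,\ \sin v,\ \varepsilon_jv). \tag{17}$$

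Each $H_j$ is a helix with $1\le|H_j'|\le\sqrt2$ and $|H_j''|=1$. Thus $F$ is injective and Lipschitz. As it acts coordinatewise, it is weakly sequentially continuous. It is continuously differentiable with

$$\|F'(a)-F'(\bar a)\|\le\sup_j2^{-jp}\min\left(2,\,2^{jc}\|a-\bar a\|\right),$$

and (4) holds at every point with $\lambda=1$, $\Lambda=\sqrt2$. The derivative is globally Lipschitz if $c\le p$. If $c=0$, the first inequality in (5) holds everywhere with $C_L=1$. However, adding $2\pi2^{-jc}e_j$ to $a$ changes $F(a)$ only by a vector of norm

$$\eta_j:=2\pi\varepsilon_j2^{-j(p+c)}.$$

**Theorem 3.1.** *Let $m\ge2$ and $\tilde q:=\max(q,\,s+2q/m)$.*

*(a) Let Assumptions 1–3 hold and $\mathbf E\eta^m\le\delta^m$. Then the a-priori choice $\alpha\sim\delta^{2(p+s)/(p+\tilde q)}$ gives $\sqrt{\mathbf E\|a_\alpha-a_\dagger\|^2}=\mathcal O(\delta^{q/(p+\tilde q)})$.*

*(b) Let $p>0$, $0<s\le q\le2s+p$ and $\tilde q>q$. There exist $F$ and $a_\dagger$ satisfying Assumptions 1–3, (4) and the first inequality in (5), levels $\delta_k\to0$, and unbiased data $\widehat u_k$ with $\mathbf E\|\widehat u_k-u_\dagger\|^m\le\delta_k^m$, such that*

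$$\inf_{\alpha>0}\sqrt{\mathbf E\|a_\alpha-a_\dagger\|^2}\ge\delta_k^{\frac q{p+\tilde q}+o(1)},\qquad k\to\infty.$$

For $m=2$ the exponent is $q/(p+q+s)$. Hence [7, Theorem 2.1] becomes false if its smallness condition is simply deleted.

*Proof.* (a) If $m(q-s)>2q$, Jensen's inequality allows us to lower $m$ to $2q/(q-s)$ without changing $\tilde q$. So assume $m(q-s)\le2q$, that is, $\tilde q=s+2q/m$. Let $\alpha=t^{2(p+s)}\le1$ and $\sigma:=\eta t^{-p-s}$. We claim that

$$\|h_\alpha\|\le C\left(t^q+\sigma^{m/2}\right). \tag{18}$$

For $\sigma>\varepsilon$ this follows from (13) and Lemma 2.3(i). Otherwise let $\tau\in[t,1]$ be minimal with $\sigma\le\varepsilon\tau^{q-s}$. Then $\eta\le\tau^{p+q}$, and $d_\alpha\le\max(2\eta,Ct^{p+q})$ by Lemma 2.4(a). Hence $a_\alpha\in S(x,\varepsilon x^b)$ for a constant multiple $x$ of $\tau^{p+q}$, and $\|h_\alpha\|\le C\tau^q$. If $\tau>t$, then $q>s$ and

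$$\tau^q=(\sigma/\varepsilon)^{q/(q-s)}\le(\sigma/\varepsilon)^{m/2}.$$

This proves (18). Since $\delta\sim t^{p+\tilde q}$, we have $\mathbf E\sigma^m=\mathcal O(t^{2q})$, and (a) follows.

(b) Take (17) with $c=0$ and $\varepsilon_j=e^{-j^2}$, and let $(a_\dagger)_j:=2^{-jq}/j$. Then $a_\dagger\in\mathcal X_q$, and Assumptions 1–3 hold with $q_c=-p$. For data $F(z)$, the $j$-th coordinate $v$ of $a_\alpha$ minimizes

$$2-2\cos(v-z_j)+\varepsilon_j^2(v-z_j)^2+\beta_jv^2,\qquad\beta_j:=\alpha2^{2j(p+s)}.$$

Comparison with $v=z_j$ and the first order condition give, respectively,

$$\varepsilon_j^2(v-z_j)^2\le\beta_jz_j^2,\qquad\beta_j|v|\le2|v-z_j|. \tag{19}$$

Define $t_k$ by $t_k^{p+s}=\varepsilon_k2^{-k(p+s)}/8$, and put $\delta_k:=\eta_kt_k^{2q/m}$ and $y_k:=F(a_\dagger+2\pi e_k)$. Let $\widehat u_k$ take each of the values $y_k$ and $2u_\dagger-y_k$ with probability $t_k^{2q}/2$, and the value $u_\dagger$ otherwise. These data are unbiased, and their error has $m$-th moment $\delta_k^m$.

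Suppose that $\alpha\le t_k^{2(p+s)}$, so $\beta_k\le\varepsilon_k^2/64$. For the data $y_k$ we have $0<z_k<8$, and (19) gives $|v-z_k|\le1$. The error is then at least $2\pi-1$, so the root mean square error is at least $t_k^q$.

Suppose that $\alpha>t_k^{2(p+s)}$. Let $j$ be minimal with $(2^jt_k)^{2(p+s)}\ge2$, so $\beta_j\ge2$. For exact data, (19) gives

$$|v-z_j|\ge\frac{z_j}2\ge\frac{t_k^q}{C\log(1/t_k)}.$$

Exact data occur with probability at least $1/2$ for large $k$.

Finally, $\log(1/t_k)\sim k^2$ implies $\eta_k=16\pi2^{ks}t_k^{p+s}=t_k^{p+s+o(1)}$. Hence $\delta_k=t_k^{p+\tilde q+o(1)}$, and both cases give the asserted bound. □

**Theorem 3.2.** *Let $p>0$, $\kappa\in(1,2]$ and $\zeta$ be such that $q_c>0$, and let $\omega(\delta)>0$ tend to zero as $\delta\to0$. There is a continuously differentiable operator $F$ that satisfies (4) and Assumptions 1 and 2 at every $a_\dagger\in\mathcal X_s$, for each $s\ge\max(\zeta,0)$, and has the following property. For every family of maps $R_\delta:\mathcal Y\to\mathcal X$ there is $a_\dagger\in\bigcap_{q<q_c}\mathcal X_q$ with*

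$$\limsup_{\delta\to0}\ \frac1{\omega(\delta)}\sup_{\|y-F(a_\dagger)\|\le\delta}\|R_\delta(y)-a_\dagger\|=\infty.$$

*For $\kappa=2$ and $\zeta=0$, where $q_c=p$, the derivative $F'$ is globally Lipschitz.*

*Proof.* Take (17) with $c=q_c$. We have

$$|H_j(v+z)-H_j(v)-H_j'(v)z|\le\min(z^2/2,\,2|z|)\le2|z|^\kappa.$$

Since $(\kappa-1)c-p=\kappa\zeta$, the $j$-th component of the Taylor remainder of $F$ is at most $2|2^{j\zeta}h_j|^\kappa$. The remainder therefore has norm at most $2\|h\|_\zeta^\kappa$, which gives (8).

Choose $\delta_k$ with $\delta_{k+1}\le\delta_k/2$ and $k\omega(\delta_k)\le2^{-kc}$, and then $\varepsilon_k$ with $\eta_k\le\delta_k/2$. We construct $z_k\in\{0,2\pi2^{-kc}\}$ recursively. Put $y_k:=F(\sum_{j<k}z_je_j)$, and pick $z_k$ at distance at least $\pi2^{-kc}$ from the $k$-th coordinate of $R_{\delta_k}(y_k)$. Then $a_\dagger:=\sum_jz_je_j$ lies in $\mathcal X_q$ for all $q<c$, and

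$$\|y_k-F(a_\dagger)\|\le\sum_{j\ge k}\eta_j\le\delta_k,\qquad\|R_{\delta_k}(y_k)-a_\dagger\|\ge k\,\omega(\delta_k).\qquad\square$$

The last bound is a two-point argument in the spirit of Lepskiĭ [9] and of Brown and Low [3].

**Proposition 3.3.** *Let $F=L^{-p}:\ell^2\to\ell^2$ with $p>0$. Suppose that the maps $R_\delta$ have root mean square error at most $B\delta^\mu$ at $a_\dagger=0$, for all data satisfying (15). Then for each $q>0$ there is $c_1>0$ such that for small $\delta$*

$$\sup_{\|a\|_q\le1}\|R_\delta(F(a))-a\|\ge c_1x_q^\theta-B\delta^\mu.$$

*Proof.* Given $y\neq0$, let $\widehat u=y$ with probability $\min(1,\Phi(\|y\|/\delta)^{-2})$, and $\widehat u=0$ otherwise. These data satisfy (15) at $a_\dagger=0$, so

$$\|R_\delta(y)\|\le B\delta^\mu\big(1+\Phi(\|y\|/\delta)\big).$$

Choose $\tau\in(0,1)$ with $B\tau\le2^{-q-1}\tau^\theta$. For small $\delta$ we have $x_q\le1$. Let $j\ge1$ be minimal with $2^{-j(p+q)}\le\tau x_q$, and put $a:=2^{-jq}e_j$. Then $\|a\|_q=1$, $\|a\|\ge2^{-q}(\tau x_q)^\theta$ and $\|F(a)\|\le\tau x_q$. By (16) and $\Phi(\tau z)\le\tau\Phi(z)$,

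$$\|R_\delta(F(a))\|\le B\delta^\mu+B\tau x_q^\theta.$$

The claim follows with $c_1=2^{-q-1}\tau^\theta$. □

Exact data satisfy (15), so the trade-off in Theorem 2.7 is sharp. In particular, under (1) a method with the optimal rate on the unit ball of $\mathcal X_{\bar q}$ has at best the exponent $q/(p+\bar q)$ on the unit ball of $\mathcal X_q$, for $0<q<\bar q$. In this sense the knowledge of $q$ in Theorem 2.1 is necessary.

## 4. Reconstruction of a reaction coefficient

Let $\Omega\subset\mathbf R^n$, $n\le3$, be a smooth bounded domain, and let $f,g$ be smooth. As in [7, Section 4], let $F(a):=u_a\in L^2(\Omega)$ solve

$$-\Delta u+au=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega.$$

The scale is generated by $(I-\Delta)^{1/2}$ with Dirichlet conditions, so $\mathcal X_2=H^2\cap H_0^1$. In [7] the coefficients are subject to a sufficiently small upper bound. We take the whole cone

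$$D(F):=\{a\in L^2(\Omega):a\ge0\}.$$

For $a\in D(F)$ the operator $T(a):=-\Delta+a:\mathcal X_2\to L^2$ is an injective compact perturbation of an isomorphism. Hence $u_a\in H^2$ is well defined.

**Theorem 4.1.** *Let $a_\dagger\in D(F)$, $\inf_\Omega u_\dagger>0$, and $a_\dagger-a_0\in\mathcal X_q$ with $0\le s\le q\le2s+2$. Then Theorem 2.1 applies with $p=2$ and gives the rate $\delta^{q/(q+2)}$ under (1).*

*Proof.* We use a standard stability argument, cf. [7, 12]. The difference $v:=u_a-u_\dagger\in\mathcal X_2$ solves $T(a)v=-hu_\dagger$. Since $H^2$ is an algebra containing $1/u_\dagger$, every $\phi\in\mathcal X_2$ satisfies

$$|\langle h,\phi\rangle|=|\langle v,T(a)(\phi/u_\dagger)\rangle|\le C(1+\|a\|)\,\|v\|\,\|\phi\|_2.$$

Thus $\|h\|_{-2}\le C(1+\|a\|)\|F(a)-u_\dagger\|$. This gives identifiability and (8) with $\zeta=q_c=-2$.

Let $a_k\in D(F)$ converge weakly in $L^2$ to $a$. Then $a\ge0$ and $T(a_k)(u_{a_k}-u_a)=(a-a_k)u_a$. Testing with $u_{a_k}-u_a$ gives

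$$\|u_{a_k}-u_a\|_{H^1}\le C\|(a-a_k)u_a\|_{H^{-1}}\to0,$$

because $u_a$ is bounded and $L^2\hookrightarrow H^{-1}$ is compact. So $F$ is weakly sequentially closed. □

## 5. Reconstruction from blurred nonlinear measurements

The second example needs the remainder term in (8). Let $\mathcal X_r=H^r(\mathbf T)$ be the Sobolev scale on the circle. Let $K:L^2(\mathbf T)\to\mathcal Y$ be linear with $\|Kv\|\sim\|v\|_{-p}$ for some $p>1/2$. Let $\varphi\in C^\infty(\mathbf R)$ have $\varphi'>0$, with $\varphi'$ and $\varphi''$ bounded; an example is $\tanh$. We consider the Hammerstein operator

$$F(a):=K(\varphi\circ a),\qquad D(F)=L^2(\mathbf T).$$

**Theorem 5.1.** *Let $s>0$, $\max(s,p)\le q\le2s+p$ and $a_\dagger,a_0\in H^q(\mathbf T)$. Then Theorem 2.1 applies and gives the rate $\delta^{q/(p+q)}$ under (1).*

*Proof.* The operator $F$ is injective and continuous on $L^2$, and $H^s\hookrightarrow L^2$ is compact. This gives Assumption 1.

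For $p>1/2$ the space $H^p(\mathbf T)$ is an algebra that is closed under composition with smooth functions [14]. Hence multiplication by $1/\varphi'(a_\dagger)$ is bounded on $H^p$ and, by duality, on $H^{-p}$. Since $L^1\hookrightarrow H^{-p}$, Taylor's formula gives

$$\|h\|_{-p}\le C\|\varphi'(a_\dagger)h\|_{-p}\le C'\left(\|\varphi(a)-\varphi(a_\dagger)\|_{-p}+\|h^2\|_{L^1}\right).$$

This implies (8) with $\kappa=2$ and $\zeta=0$, so $q_c=p$. □

**Remark 5.2.** Let $a_\dagger$ be a constant $z$ with $\varphi''(z)\neq0$. For small $A>0$ and $N\in\mathbf N$ put $a(x):=\varphi^{-1}(\varphi(z)+A\cos Nx)$. Then $\|h\|_s\le CAN^s$ and $\|F(a)-u_\dagger\|\le CAN^{-p}$. The mean of $h$ is $\frac14(\varphi^{-1})''(\varphi(z))A^2+\mathcal O(A^3)$, so $\|h\|_{-p}\ge A^2/C$.

For $s<p$, the choice $A=N^{-(s+p)/2}$ with $N\to\infty$ shows that (6) fails in every $\mathcal X_s$-ball around $a_\dagger$. This is the estimate under which [4, 15] give the deterministic rate $\delta^{q/(p+q)}$. Since the perturbations are smooth, (4) and (5) cannot both hold for any $s$, even if $D(F)$ is reduced to a small $L^2$-ball around $a_\dagger$.
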